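# A Short Convergence Proof for a Hybrid Tseng Algorithm Involving a Strict Pseudocontraction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cho proposed an inertial Tseng algorithm for finding a fixed point of a strict pseudocontraction that also solves a variational inequality in a real Hilbert space. The operator of the inequality is Lipschitzian, pseudomonotone and sequentially weakly continuous, and a common solution is assumed to exist. For operators with bounded range, and under conditions on the parameters, Cho's theorem says that the iterates converge in norm to a distinguished solution exactly when they are bounded and asymptotically regular. We give a short, self-contained proof, which applies one inequality on one set of indices. The proof also shows that under Cho's hypotheses the iterates always converge, and that the bounded range and several of the parameter conditions are not needed.

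**Keywords:** Tseng's method; pseudomonotone operator; strict pseudocontraction; viscosity approximation; strong convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $\mathrm{Fix}(S)$ for the fixed point set of $S$. An operator $S:H\to H$ is

(i) a $\zeta$-strict pseudocontraction, where $\zeta\in[0,1)$, if
$$\|Su-Sv\|^2\le\|u-v\|^2+\zeta\|(I-S)u-(I-S)v\|^2\quad\forall u,v\in H;$$

(ii) pseudomonotone on $C$ if $\langle Su,v-u\rangle\ge0$ implies $\langle Sv,v-u\rangle\ge0$ for $u,v\in C$;

(iii) sequentially weakly continuous on $C$ if $Su_k\rightharpoonup Su$ whenever $u_k\in C$ and $u_k\rightharpoonup u$.

For $A:H\to H$, let $\mathrm{VI}(C,A)$ be the set of $z\in C$ such that $\langle Az,x-z\rangle\ge0$ for all $x\in C$. Korpelevich's extragradient method [1] approximates such a point with two projections per iteration. Tseng's method [2],
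$$\begin{cases}y_n=P_C(x_n-\tau Ax_n),\\ x_{n+1}=y_n-\tau(Ay_n-Ax_n),\end{cases}$$
needs only one. Weak convergence of these methods for pseudomonotone operators is studied in [3] and [4], respectively. A common way to obtain norm convergence is to add Moudafi's viscosity term [5], which is given by a contraction $f$. Yao et al. [6] used such a term in an extragradient scheme involving a strict pseudocontraction.

Cho [7] combined these devices with inertia and adaptive step sizes in Algorithm 1 below. When $A(H)$ is bounded, and under hypotheses recalled in Section 3, Theorem 1 of [7] states that
$$x_n\to x^*\quad\Longleftrightarrow\quad x_n-x_{n+1}\to0\ \text{ and }\ \sup_{n\ge1}\|(I-f)x_n\|<\infty,\tag{1}$$
where $x^*$ is the common solution selected by $f$. Since $f$ is a contraction, the last condition means that $\{x_n\}$ is bounded.

We know of no other proof for this algorithm, but related schemes are known to converge without conditions on the iterates [8,9]. The simplest comparable argument known to us is that of Tan and Qin [8], whose problem has no fixed point constraint. The proofs in [7] and [8] follow one plan. They prove boundedness by induction, derive a second inequality for the residuals, and derive a third to fit a lemma on real sequences (in [8], that of Saejung and Yotkaew [10]). To identify weak cluster points they perturb the test point by $\varepsilon_kAy_k/\|Ay_k\|^2$, as in [3,4], and then apply the Minty-type lemma of [11].

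Our proof is simpler in two ways. First, a single inequality replaces the three. We use it only at the indices where the distance to $x^*$ fails to drop by a prescribed amount. There it yields small residuals, boundedness and the final estimate together, so neither an a priori bound nor a lemma on real sequences is required. Second, weak cluster points are identified by testing at one fixed auxiliary point of $C$, with no perturbation. The outcome is that both sides of (1) are always true under the hypotheses of [7].

Several ingredients are due to others. Estimate (9) is Tseng's, in the adaptive form found in [4,7,8]. The idea of examining the indices at which the distance does not decrease, and of returning to the last such index, is Maingé's [12]. Variants appear in [10] and [13, Lemma 2.2]. Lemma 1 is well known [14], and moving along a segment, as we do in Lemma 2, is Minty's classical device.

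Section 2 proves two facts about weak limits. Section 3 contains the algorithm and the convergence proof. Section 4 gives an example outside the scope of [7].

## 2. Preliminaries

We use the projection inequality $\langle a-P_Ca,x-P_Ca\rangle\le0$ for $a\in H$ and $x\in C$, and the elementary relations
$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2,\tag{2}$$
$$\|a\|^2-\|b\|^2\le2\langle a-b,a\rangle.\tag{3}$$

**Lemma 1.** *A $\zeta$-strict pseudocontraction $T:H\to H$ is Lipschitz continuous. If $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$, then $Tz=z$.*

**Proof.** With $R=I-T$, the definition expands to
$$(1-\zeta)\|Ru-Rv\|^2\le2\langle Ru-Rv,u-v\rangle.\tag{4}$$
Hence $R$ and $T$ are Lipschitz continuous. Taking $u=z_k$, $v=z$ and letting $k\to\infty$ gives $Rz=0$. □

**Lemma 2.** *Let $A$ be pseudomonotone and sequentially weakly continuous on $C$. If $y_k\in C$, $y_k\rightharpoonup z$ and $\liminf_k\langle Ay_k,x-y_k\rangle\ge0$ for every $x\in C$, then $z\in\mathrm{VI}(C,A)$.*

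**Proof.** Since $C$ is weakly closed, $z\in C$. Suppose that $\langle Az,x-z\rangle<0$ for some $x\in C$. Fix $t\in(0,1)$ so small that $v=z+t(x-z)$ satisfies $\langle Av,x-z\rangle<0$. Then $\langle Av,y_k-v\rangle\to-t\langle Av,x-z\rangle>0$. For large $k$, pseudomonotonicity therefore gives $\langle Ay_k,y_k-v\rangle\ge0$, so that
$$\langle Ay_k,x-y_k\rangle\le\langle Ay_k,x-v\rangle\to(1-t)\langle Az,x-z\rangle<0.$$
This contradicts the hypothesis. □

## 3. Results

We work under the following assumptions.

**(H1)** The operator $A:H\to H$ is $L$-Lipschitz on $H$, and is pseudomonotone and sequentially weakly continuous on $C$. The map $T:H\to H$ is a $\zeta$-strict pseudocontraction, and $\Omega=\mathrm{Fix}(T)\cap\mathrm{VI}(C,A)\ne\emptyset$. The map $f:H\to H$ is $\delta$-Lipschitz with $\delta\in[0,1)$.

**(H2)** $\epsilon_n\in(0,1]$, $\beta_n\in(0,1)$, $\beta_n\to0$, $\epsilon_n/\beta_n\to0$ and $\sum_n\beta_n=\infty$.

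**(H3)** $\sigma_n,\gamma_n,\delta_n\in(0,1)$, $\sigma_n+\gamma_n+\delta_n=1$, $\liminf_n\sigma_n>0$, $\liminf_n\delta_n>0$ and $(\gamma_n+\delta_n)\zeta\le\gamma_n$.

All of these are assumed in [7]. That paper also requires pseudomonotonicity and sequential weak continuity on all of $H$, boundedness of $A(H)$, $f(H)\subset C$, $\delta<\frac12$, $\gamma_n<(1-2\delta)\delta_n$ and $\liminf_n((1-2\delta)\delta_n-\gamma_n)>0$. Its remaining condition, $\limsup_n\sigma_n<1$, follows from (H3).

**Algorithm 1** ([7]). Take $x_0,x_1\in H$, $\alpha>0$, $\tau_1>0$ and $\mu\in(0,1)$. For $n\ge1$, pick $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$, and compute
$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\tau_nAw_n),\\
u_n=y_n-\tau_n(Ay_n-Aw_n),\\
z_n=u_n+\beta_n(f(x_n)-u_n),\\
x_{n+1}=\sigma_nx_n+\gamma_nu_n+\delta_nTz_n.
\end{cases}$$
The next step size is
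$$\tau_{n+1}=\begin{cases}\min\left\{\tau_n,\dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\right\}&\text{if }Aw_n\ne Ay_n,\\ \tau_n&\text{otherwise.}\end{cases}\tag{5}$$

**Remark 1.** As is standard, exactly one $x^*\in\Omega$ solves the hierarchical variational inequality
$$\langle f(x^*)-x^*,x-x^*\rangle\le0\quad\forall x\in\Omega.\tag{6}$$
Theorem 1 of [7] takes this point as given, but we recall the reason. A point $p\in C$ lies in $\Omega$ if and only if
$$\langle Ax,x-p\rangle\ge0\quad\text{and}\quad(1-\zeta)\|x-Tx\|^2\le2\langle x-Tx,x-p\rangle\qquad\forall x\in C.$$
Necessity follows from pseudomonotonicity and (4). For sufficiency, put $x=p$ in the second inequality. In the first, put $x=p+t(y-p)$ with $y\in C$, divide by $t$ and let $t\downarrow0$. These conditions are affine and continuous in $p$, so $\Omega$ is closed and convex. Thus (6) says that $x^*$ is the fixed point of the contraction $P_\Omega f$.

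**Theorem 1.** *Under (H1)–(H3), every sequence $\{x_n\}$ generated by Algorithm 1 converges in norm to the solution $x^*$ of (6). Moreover, $x_n-x_{n+1}\to0$ and $\sup_n\|(I-f)x_n\|<\infty$. In particular, the equivalence (1), and hence Theorem 1 of [7], holds.*

**Proof.** It suffices to prove that $x_n\to x^*$, since the other assertions then follow from the continuity of $f$.

Replace $C$, $A$, $T$, $f$ by $C-x^*$, $A(\cdot+x^*)$, $T(\cdot+x^*)-x^*$, $f(\cdot+x^*)-x^*$. This preserves the hypotheses and shifts all iterates by $-x^*$, so we may assume that $x^*=0$. Then $0\in C$ and $T0=0$, and pseudomonotonicity gives $\langle Ay,y\rangle\ge0$ for $y\in C$. Put $m_n=1+\|x_n\|$.

**Step 1. The basic inequality.** By (5), $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/L\}>0$, so $\tau_n/\tau_{n+1}\to1$. Fix $\nu\in(\mu,1)$. By (5) again, there is $n_0$ such that
$$\|u_n-y_n\|\le\mu\frac{\tau_n}{\tau_{n+1}}\|w_n-y_n\|\le\nu\|w_n-y_n\|\quad\forall n\ge n_0.\tag{7}$$
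From now on $n\ge n_0$. Since $w_n-\tau_nAw_n-y_n=w_n-u_n-\tau_nAy_n$, the projection inequality reads
$$\langle w_n-u_n,x-y_n\rangle\le\tau_n\langle Ay_n,x-y_n\rangle\quad\forall x\in C.\tag{8}$$
The choice $x=0$ gives $\langle w_n-u_n,y_n\rangle\ge0$, whence
$$\begin{aligned}\|w_n\|^2-\|u_n\|^2&=\|w_n-y_n\|^2-\|u_n-y_n\|^2+2\langle w_n-u_n,y_n\rangle\\&\ge(1-\nu^2)\|w_n-y_n\|^2.\end{aligned}\tag{9}$$

Write $x_{n+1}=\sigma_nx_n+(1-\sigma_n)v_n$ with $v_n=(\gamma_nu_n+\delta_nTz_n)/(\gamma_n+\delta_n)$. Applying (2) to $x_{n+1}$ and to $v_n$ gives the equality in
$$\begin{aligned}
&\|x_{n+1}\|^2+\tfrac{\sigma_n}{1-\sigma_n}\|x_{n+1}-x_n\|^2-\sigma_n\|x_n\|^2\\
&\quad=\gamma_n\|u_n\|^2+\delta_n\|Tz_n\|^2-\tfrac{\gamma_n\delta_n}{\gamma_n+\delta_n}\|u_n-Tz_n\|^2\\
&\quad\le\gamma_n\|u_n\|^2+\delta_n\|z_n\|^2+\delta_n\zeta\big(\|z_n-Tz_n\|^2-\|u_n-Tz_n\|^2\big)\\
&\quad\le(1-\sigma_n)\|u_n\|^2+2\delta_n\langle z_n-u_n,\;z_n+\zeta(z_n-Tz_n)\rangle.
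\end{aligned}$$
The first inequality uses $\|Tz_n\|^2\le\|z_n\|^2+\zeta\|z_n-Tz_n\|^2$ and $\zeta\le\gamma_n/(\gamma_n+\delta_n)$. The second uses (3) twice.

Now insert (9), the bound $\|w_n\|^2\le(\|x_n\|+\epsilon_n)^2\le\|x_n\|^2+2\epsilon_nm_n$, and $z_n-u_n=\beta_n(f(x_n)-u_n)$. Since $\delta_n\le1-\sigma_n\le1$, we obtain
$$\|x_{n+1}\|^2-\|x_n\|^2+D_n\le2\beta_n\delta_nb_n,\tag{10}$$
where
$$\begin{aligned}
D_n&=\sigma_n\|x_{n+1}-x_n\|^2+\delta_n(1-\nu^2)\|w_n-y_n\|^2,\\
b_n&=\langle f(x_n)-u_n,\;z_n+\zeta(z_n-Tz_n)\rangle+\frac{\epsilon_nm_n}{\beta_n\delta_n}.
\end{aligned}$$

**Step 2. The indices of slow descent.** Fix $\eta>0$ and let
$$J=\{n\ge n_0:\ \|x_{n+1}\|^2\ge\|x_n\|^2-2\eta\beta_n\delta_n\}.$$
This set is infinite, for otherwise $\sum_n\beta_n\delta_n=\infty$ would force $\|x_n\|^2\to-\infty$. By (10),
$$0\le D_n\le2\beta_n\delta_n(b_n+\eta)\quad\forall n\in J.\tag{11}$$
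Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ within $J$, and for vectors they are meant in norm.

By (9), $\|u_n\|\le\|w_n\|\le m_n$. As $f$ and $T$ are Lipschitz continuous, $f(x_n)$, $z_n$ and $Tz_n$ are $O(m_n)$, and so $b_n=O(m_n^2)$. Since $\beta_n\to0$, (11) gives $D_n=o(m_n^2)$. By (H3), $x_{n+1}-x_n$ and $w_n-y_n$ are therefore $o(m_n)$. Combining this with $\|w_n-x_n\|\le\epsilon_n$, with (7), and with
$$z_n-u_n=O(\beta_nm_n),\qquad\delta_n(Tz_n-x_n)=(x_{n+1}-x_n)-\gamma_n(u_n-x_n),$$
we find that
$$\text{each of }\ x_{n+1},\ w_n,\ y_n,\ u_n,\ z_n,\ Tz_n\ \text{ equals }\ x_n+o(m_n).\tag{12}$$
Because $\epsilon_n/\beta_n\to0$, it follows that $b_n=\langle f(x_n)-x_n,x_n\rangle+o(m_n^2)$. But $b_n\ge-\eta$ by (11), and $\langle f(x_n)-f(0),x_n\rangle\le\delta\|x_n\|^2$. Hence
$$(1-\delta)\|x_n\|^2\le\eta+\langle f(0),x_n\rangle+o(m_n^2).\tag{13}$$
If $\|x_n\|\to\infty$ along a subsequence of $J$, division of (13) by $\|x_n\|^2$ would give $1-\delta\le0$. Thus $\{x_n\}_{n\in J}$ is bounded, and the error terms in (12) and (13) are $o(1)$.

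**Step 3. Convergence.** Suppose that $x_n\rightharpoonup z$ along a subsequence of $J$. Along this subsequence, (12) gives $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, so $Tz=z$ by Lemma 1. It also gives $y_n\rightharpoonup z$ and $w_n-u_n\to0$. Since $\inf_n\tau_n>0$, (8) and Lemma 2 show that $z\in\mathrm{VI}(C,A)$. Therefore $z\in\Omega$, and $\langle f(0),z\rangle\le0$ by (6).

Every subsequence of $\{x_n\}_{n\in J}$ has a weakly convergent subsequence, so $\limsup_{n\in J}\langle f(0),x_n\rangle\le0$. By (12) and (13),
$$\limsup_{n\in J}\|x_{n+1}\|^2=\limsup_{n\in J}\|x_n\|^2\le\frac{\eta}{1-\delta}.$$
For $n\ge\min J$, let $j(n)$ be the largest element of $J$ not exceeding $n$. Then $j(n)\to\infty$, and $\|x_{n+1}\|\le\|x_{j(n)+1}\|$ because the norm decreases at each index $k\ge n_0$ outside $J$. Consequently $\limsup_{n\to\infty}\|x_n\|^2\le\eta/(1-\delta)$. As $\eta>0$ was arbitrary, $x_n\to0=x^*$. □

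## 4. Applications

The conditions of [7] imply $\gamma_n<\delta_n$, and therefore $\zeta\le\gamma_n/(\gamma_n+\delta_n)<\frac12$. In the following example $\zeta$ and $\delta$ both exceed $\frac12$, and $A(H)$ is unbounded.

Let $H=\mathbf R^3$ and $C=[-4,4]^3$, and define
$$A(r,s,t)=(r+2\sin r,0,0),\qquad T(r,s,t)=(r,-4s,t),\qquad f(x)=\tfrac34x+(1,1,2).$$
The operator $A$ is $3$-Lipschitz, and hence sequentially weakly continuous in this finite-dimensional space. It is the product of the monotone map $(r,s,t)\mapsto(r,0,0)$ and the positive function $1+2(\sin r)/r$, taken to be $3$ at $r=0$. Hence it is pseudomonotone. It is not monotone, since $r+2\sin r$ decreases near $\pi$. Testing the variational inequality at $(0,s,t)$ shows that $\mathrm{VI}(C,A)=\{0\}\times[-4,4]^2$.

The linear map $T$ satisfies $\|Tx\|^2=\|x\|^2+\frac35\|x-Tx\|^2$. Thus $\zeta=\frac35$ and $\Omega=\{(0,0)\}\times[-4,4]$. Since $f(x)-x=\frac14((4,4,8)-x)$, the solution of (6) is $x^*=P_\Omega(4,4,8)=(0,0,4)$.

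The parameters
$$\epsilon_n=\frac1{n^2},\qquad\beta_n=\frac1{n+1},\qquad\sigma_n=\frac12,\qquad\gamma_n=\frac3{10},\qquad\delta_n=\frac15$$
satisfy (H2) and (H3). By Theorem 1, Algorithm 1 converges to $(0,0,4)$ from every pair of starting points.
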